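# The Minimax Sample Complexity of Two Reward-Mixing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-mixing Markov decision process (MDP), a hidden context drawn at the start of each episode selects the reward model. Consider two equally likely contexts, $S$ states, $A$ actions and horizon $H$. It is known that $\tilde O(\mathrm{poly}(H)S^2A^2/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy, and that $\Omega(S^2A^2/\epsilon^2)$ are needed. We close this gap. For small $\epsilon$, the minimax sample complexity is
$$\tilde\Theta\left(\frac{HS^2A^2+H^2S^{3/2}A}{\epsilon^2}\right).$$
The upper bound needs no separation or reachability assumption, and it holds for every $\epsilon$ with an additive term $\tilde O(H^3S^2A^2/\epsilon)$. Both terms of the lower bound are new. The result is statistical: our algorithm does not run in polynomial time.

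## 1 Introduction

The number of episodes needed to learn a fully observed tabular MDP is known up to logarithmic factors. Much less is known when part of the state is hidden. Even for partially observed models that are learnable, the upper and lower bounds usually differ by large polynomial factors.

The reward-mixing MDP of Kwon, Efroni, Caramanis and Mannor [1] is one of the simplest such models. Its transitions are those of an ordinary MDP, but a hidden fair coin decides which of two reward models governs each episode. An optimal policy uses early rewards to guess the coin and acts on that guess later. A learner must therefore estimate how rewards at different state-action pairs are correlated.

The main theorem of [1] finds an $\epsilon$-optimal policy from
$$\tilde O\big(H^6S^2A(H+A)\,\epsilon^{-2}(\delta\vee \epsilon/H^2)^{-2}\big)$$
episodes, where $\delta\le1$ measures the smallest nonzero gap between the two reward models. That paper asks for the optimal dependence on $H$ and $\epsilon$. The same authors later removed $\delta$ and obtained $\tilde O(\mathrm{poly}(H)S^2A^2/\epsilon^2)$ [2]. To our knowledge this is the best upper bound to date, and the best lower bound is the $\Omega(S^2A^2/\epsilon^2)$ of [1].

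**Main Results and Contributions.** We determine the joint dependence on $S$, $A$, $H$ and $\epsilon$. Theorem 3.1 gives an algorithm that uses
$$\tilde O\left(\frac{HS^2A^2+H^2S^{3/2}A}{\epsilon^2}+\frac{H^3S^2A^2}{\epsilon}\right)$$
episodes. Theorem 3.2 shows that both leading terms are necessary. Thus the factor $S^2A^2$ comes with only one power of $H$. Once $H$ exceeds $\sqrt S A$, a different obstruction dominates, and it comes from uniformity testing.

The upper bound rests on two ingredients. The first converts errors in pairwise reward correlations into errors in posterior beliefs, for every history-dependent policy, with only logarithmic loss. The second is an estimation procedure for episodes that reveal their context up to an unknown sign.

**Related Work.** The method of [2] handles any number of contexts by matching moments. For two contexts, its general conversion from moment error to value error loses a factor of order $H^4$, which is then squared in the number of episodes. Latent MDPs, where the context also affects the transitions, are studied in [3, 5, 6], and latent bandits in [4]. These models are more general or incomparable, and the bounds for them do not give the rate above.

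We take the idea of exploring for second-order correlations from [1], which builds on reward-free exploration [7]. Several other tools are borrowed:

- Multiplicatively accurate estimates of frequent transitions are used in [8], and the total-variance argument is that of [9].
- The log-determinant potential comes from linear bandits [10].
- Our magnitude estimator adapts the quadratic statistics of distribution testing [11]. Our second lower bound embeds Paninski's construction [12].
- Recovery of signs from noisy edges, and the role of the minimum cut, are studied in [13, 14]. We use the strong components of [15] and the cut-counting theorem of [16].

## 2 Problem Setup

We use the model of [1].

**Definition 1 (2RM-MDP).** An instance consists of a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a transition kernel $T$, an initial distribution $\nu$, and a reward model $\theta=(p,q)$. Here $p,q$ are functions on $\mathcal S\times\mathcal A$ with $p\pm q\in[0,1]$. Each episode draws a hidden uniform sign $Z$ and, independently, $s_1\sim\nu$. At step $t\le H$ the agent chooses $a_t$. With $x_t=(s_t,a_t)$, it then receives independent draws
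$$r_t\sim\mathrm{Ber}\big(p(x_t)+Zq(x_t)\big),\qquad s_{t+1}\sim T(\cdot\mid x_t).$$

The functions $p,q$ are called $p_+,p_-$ in [1]. All of $T,\nu,\theta$ are unknown. Policies may depend on the whole history. We write $V^\pi_{T,\theta}$ for the expected total reward of $\pi$, and $V^*_{T,\theta}$ for its maximum over policies.

**Definition 2 (PAC learning).** An algorithm is $(\epsilon,\eta)$-PAC if, on every instance, its output $\hat\pi$ satisfies $V^*_{T,\theta}-V^{\hat\pi}_{T,\theta}\le\epsilon$ with probability at least $1-\eta$.

### 2.1 Notation

We regard $\nu$ as $T(\cdot\mid x_0)$ for a dummy pair $x_0$ visited at time $0$. We put $v=p(1-p)$, and likewise $\hat v=\hat p(1-\hat p)$ for other models.

The algorithm uses $5K$ episodes. Let $\iota=\log(3SAHK/\eta)$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. The symbol $\lesssim$ hides a factor $C$, and $\lessapprox$ hides a factor $C\iota^C$.

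A *path* is a sequence $\mathbf x=x_{1:t}$ of state-action pairs with $0\le t\le H$. We write $\|f\|_{\mathbf x}^2=\sum_{u\le t}f(x_u)^2$. A policy is *blind* if it ignores rewards. Rewards do not affect transitions, so the path law of any policy is also that of a randomized blind policy, which simulates the rewards itself.

Let $\mathcal G$ be a prefix-closed set of paths. A *cost on $\mathcal G$* is a function on $\mathcal G$ that vanishes on the empty path and does not decrease when a path is extended. We evaluate it on an episode by taking the longest prefix that lies in $\mathcal G$.

Let $n_{\rm g}=\lceil50KH^2/\eta\rceil$. Let $\Theta$ be the set of reward models with all probabilities $p\pm q$ in $\{1/n_{\rm g},\dots,1-1/n_{\rm g}\}$. Rounding $\theta$ into $\Theta$ changes the law of the $5K$ episodes by at most $\eta/10$ in total variation. It changes every value by at most $1/K$. For the upper bound we may therefore assume $\theta\in\Theta$.

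## 3 Algorithms

> **Algorithm 1: Learning a 2RM-MDP**
> 1. Estimate the transitions ($K$ episodes).
> 2. Estimate reward means and correlations ($2K$ episodes).
> 3. Estimate the magnitudes $|q(x)|$ from labelled episodes ($K$ episodes).
> 4. Estimate the relative signs of the $q(x)$ from labelled episodes ($K$ episodes).
> 5. Choose a model consistent with all the estimates, and plan in it.

If a required choice or estimate is unavailable, the algorithm returns an arbitrary policy. The design follows from one observation:

*If the context changes the expected reward of a path by much more than $\sqrt H$, then the rewards on that path reveal the context.*

**Overview of our approach.** Phase 2 gives beliefs with error about $SA/\sqrt K$. This is enough where at most $\tilde O(\sqrt H)$ reward depends on the context. Where more is at stake, we can label the episode with its context. The label is correct only up to a sign, but just $S$ unknown signs occur. Phases 3 and 4 use these labels to reduce the error to about $(S^{3/2}A/K)^{1/2}$.

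### 3.1 Pure Exploration of Transitions and Correlations

Let $n_0=\lceil C_0H^2\iota\rceil$, where the absolute constant $C_0$ is chosen after the other constants in the algorithm.

**Phase 1.** Let $n(x)$ and $n(x,s')$ count the transitions seen so far at times $0,\dots,H-1$. Let $\hat T$ be the empirical kernel, chosen arbitrarily at unvisited pairs. Call $(x,s')$ *known* if $n(x,s')\ge n_0$ and $n(x)\ge Sn_0$. Let $\mathcal G_1$ be the set of paths $x_{1:t}$ whose transitions $(x_{u-1},s_u)$, $1\le u\le t$, are all known. Put
$$b(x)=1\wedge\frac{Sn_0}{n(x)},\qquad \Phi=\sum_{t=0}^{H-1}\mathbf 1\{x_{1:t}\in\mathcal G_1\}\,b(x_t).$$
In each of $K$ episodes, play a blind policy that maximizes the expectation of the current $\Phi$ under the current $\hat T$. Then select the episode in which this maximum was smallest. Fix $n,\hat T,\mathcal G_1,b,\Phi$ at their values from the start of that episode.

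For a function $F$ of the path, $\mathbb E^*[F]$ denotes its largest expectation under $\hat T$ over all policies. We write $\mathbb P^*$ for the largest probability of an event. The remaining phases share one routine.

> **Algorithm 2: Explore$(U)$**
>
> Repeat $K$ times: play a blind policy attaining $\mathbb E^*[U]$, then update the counts or the graph that define the cost $U$.

Within one call, $U$ is updated from paths alone. After the call, $U$ denotes its final version.

**Phase 2.** A *single test* is a pair $(x,i)$ and a *double test* is a tuple $(x,i,y,j)$. Here $x,y\in\mathcal S\times\mathcal A$, and $i,j\le H$ belong to $\{1,2,4,\dots\}$. A path *covers* $(x,i)$ if it visits $x$ at least $i$ times. It covers $(x,i,y,j)$ if it also has $j$ other visits to $y$, in any order. The rewards at the earliest such visits form a sample of the test.

Let $n_c$ be the number of samples of test $c$. Define two costs on $\mathcal G_1$:
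$$U_1=1\wedge\sum_{\text{covered single }c}\frac1{1+n_c},\qquad U_2=1\wedge\sum_{\text{covered double }c}\frac1{1+n_c}.$$
Run Explore$(U_1)$ to sample single tests and Explore$(U_2)$ to sample double tests. In each episode, use the longest prefix in $\mathcal G_1$.

Let $Q^c_{\theta'}$ be the law of a sample of $c$ under $\theta'$. Let $\hat Q^c$ be the maximum likelihood estimate in $\{Q^c_{\theta'}:\theta'\in\Theta\}$. With $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, set
$$\mathcal C_2=\{\theta'\in\Theta:\ n_c\,\mathsf h^2(Q^c_{\theta'},\hat Q^c)\le C\iota\ \text{ for all }c\}.$$
Let $\mathcal G_2$ consist of the paths in $\mathcal G_1$ that satisfy, at each of their steps $t$,
$$n_{(x_t,1)}\ge n_0,\qquad n_{(x_u,1,(s_t,a),1)}\ge n_0\quad\text{for all }1\le u<t\text{ and all }a\in\mathcal A.\tag{1}$$

### 3.2 Recovery of an Empirical Model from Labelled Episodes

**Labels.** Fix any $\tilde\theta\in\mathcal C_2$. Call $x$ *strong* if $|\tilde q(x)|\ge H^{-1/2}$. A path in $\mathcal G_2$ is *labelled* if the sum of $|\tilde q(x_t)|$ over its strong steps is at least $R_0=C\sqrt{H\iota}$. Such a path has at least three strong steps. Its *class* is the state at its second strong step, and its *label* is
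$$Y=\mathrm{sign}\sum_{t:\ x_t\text{ strong}}\mathrm{sign}(\tilde q(x_t))\,\big(r_t-\tilde p(x_t)\big).$$
Phases 3 and 4 keep the longest prefix of each episode in $\mathcal G_2$, and discard it unless it is labelled.

**Phase 3.** Let $m(x)$ count the visits to $x$ in the labelled paths of this phase. Run Explore$(U_3)$ with the following cost on $\mathcal G_2$:
$$U_3=\mathbf 1\{\text{labelled}\}\Big(1\wedge\sum_t\frac1{1+m(x_t)}\Big).$$
Call $x$ *frequent* if $m(x)\ge Sn_0$ at the end. Obtain $\mathcal G_3$ from $\mathcal G_2$ by removing the labelled paths that contain an infrequent pair. This set is prefix-closed.

For each frequent $x$, form as many disjoint couples $(r^+,r^-)$ of rewards at $x$ as possible. The two rewards in a couple must come from paths of the same class, with labels $+1$ and $-1$ respectively. Split the couples into $\lceil C\iota\rceil$ equal groups, dropping the remainder. Both operations ignore the values of the rewards.

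Within a group, let $I_s$ index the couples of class $s$ and put $X_i=(r_i^+-r_i^-)/2$. Compute the average of $(r_i^++r_i^-)/2$ and the statistic
$$\Psi=\frac{1}{\sum_s(|I_s|-1)_+}\sum_{s:|I_s|\ge2}\frac1{|I_s|}\sum_{i\ne j\in I_s}X_iX_j.\tag{2}$$
Let $\mathsf p(x)$ be the median of the averages over the groups, and let $\mathsf q(x)$ be the median of $\sqrt{\Psi_+}$. With $\kappa(x)=C\sqrt S\,\iota/m(x)$, let $\mathcal C_3$ be the set of $\theta'\in\mathcal C_2$ such that
$$|p'(x)-\mathsf p(x)|+\big||q'(x)|-\mathsf q(x)\big|\le\sqrt{\kappa(x)v'(x)}\quad\text{for all frequent }x.\tag{3}$$

**Phase 4.** Fix any $\check\theta\in\mathcal C_3$ and put $w=\check q^2/\check v$. Call $x$ *significant* if it is frequent and $w(x)\ge100\kappa(x)$.

We grow a weighted multigraph on the disjoint union of $\mathcal S\times\mathcal A$ and $\mathcal S$, starting with no edges. Each visit to a significant $x$ on a labelled path of class $s$ adds an edge $\{x,s\}$ of weight $w(x)$.

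A vertex set is *tight* if every cut of its induced subgraph has weight at least $k_0=C\iota$. Singletons are tight, and so is the union of two intersecting tight sets. Hence the maximal tight sets partition the vertices. We call them *clusters*, and write $x\sim s$ when $x$ and $s$ share a cluster. Run Explore$(U_4)$, where $U_4$ vanishes on unlabelled paths and
$$U_4=1\wedge\sum_{t:\ x_t\text{ significant},\ x_t\not\sim s}w(x_t)\qquad\text{on labelled paths of class }s.$$

Give an edge $e=\{x,s\}$ with reward $r$ and label $Y$ the score $\Xi_e=Y(r-\check p(x))|\check q(x)|/\check v(x)$. In each final cluster, choose vertex signs $\chi$ that maximize $\sum_e\chi_x\chi_s\Xi_e$ over the edges inside it. Then choose any $\hat\theta\in\mathcal C_3$ for which $\chi_x\,\mathrm{sign}\,\hat q(x)$ is constant over the pairs $x$ of each cluster.

**Planning.** Let $\Lambda=C\iota$. Along a path, let
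$$\tau=\min\Big\{t:\ \sum_{u\le t}\hat q(x_u)^2/\hat v(x_u)\ge\Lambda\Big\},$$
with $\tau=\infty$ if there is no such $t$. The output $\hat\pi$ is optimal for $(\hat T,\hat\theta)$ among the policies that ignore all rewards after step $\tau$. We compute it by dynamic programming, so it is greedy at every history.

### 3.3 Main Theoretical Results

**Upper Bound.**

**Theorem 3.1.** *On every 2RM-MDP, Algorithm 1 uses at most $5K$ episodes and, with probability at least $1-\eta$, returns a policy with*
$$V^*_{T,\theta}-V^{\hat\pi}_{T,\theta}\lessapprox\sqrt{\frac{HS^2A^2+H^2S^{3/2}A}{K}}+\frac{H^3S^2A^2}{K}.$$
*It is therefore $(\epsilon,\eta)$-PAC with*
$$\tilde O\left(\frac{HS^2A^2+H^2S^{3/2}A}{\epsilon^2}+\frac{H^3S^2A^2}{\epsilon}\right)$$
*episodes, where $\tilde O$ hides a fixed power of $\log(SAH/(\epsilon\eta))$.*

**Lower Bound.**

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge40$, $A\ge2$, $H\ge4\log_2S$ and $\epsilon\le c\sqrt{H/(SA)}$. Every $(\epsilon,1/4)$-PAC algorithm needs a budget of at least*
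$$c\,\frac{HS^2A^2+H^2S^{3/2}A}{\epsilon^2}$$
*episodes, even if it knows $T$, $\nu$ and $p$.*

Under these conditions, the two theorems match up to logarithmic factors as soon as $\epsilon\le H^{-2}$.

**Computational Complexity.** Algorithm 1 optimizes path-dependent objectives and searches the finite set $\Theta$. We claim no polynomial running time. The algorithm of [2] has the same limitation, while that of [1] is efficient.

## 4 Analysis Overview

To compare two reward models $\theta$ and $\hat\theta$, put $\bar p=(p+\hat p)/2$ and $\bar v=\bar p(1-\bar p)$. Define
$$d=\frac{p-\hat p}{2\sqrt{\bar v}},\qquad\rho=\frac q{\sqrt{\bar v}},\qquad\hat\rho=\frac{\hat q}{\sqrt{\bar v}},\qquad\lambda^2=d^2+\rho^2+\hat\rho^2,\tag{4}$$
$$D(x,y)=\rho(x)\rho(y)-\hat\rho(x)\hat\rho(y),\qquad\mathcal D(\mathbf x)=\sum_{u\ne t}D(x_u,x_t)^2.$$
Thus $d$ is the normalized error in a mean, and $D$ is the normalized error in a covariance. Let $R=R_0+2\sqrt H$. The first lemma is deterministic and is the core of the proof.

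**Lemma 4.1 (From correlations to values).** *Let $\theta,\hat\theta\in\Theta$. Let $F_1,F_2,F_3$ be costs on a prefix-closed set $\mathcal G$. Suppose that every $\mathbf x\in\mathcal G$ satisfies:*

1. $\|d\|_{\mathbf x}^2\le1$ *and* $\mathcal D(\mathbf x)\le1$.
2. $\|d\|_{\mathbf x}^2\le(1+\|\lambda\|_{\mathbf x}^2)F_1(\mathbf x)$ *and* $\mathcal D(\mathbf x)\le(1+\|\lambda\|_{\mathbf x}^2)F_2(\mathbf x)$.
3. *If $\sum_t|\hat q(x_t)|\ge R$, then* $\min_{\sigma=\pm1}\|\rho-\sigma\hat\rho\|_{\mathbf x}^2\le F_3(\mathbf x)$.

*Then the policy $\hat\pi$ of the planning step satisfies*
$$V^*_{\hat T,\theta}-V^{\hat\pi}_{\hat T,\theta}\lessapprox\sqrt{H\,\mathbb E^*[F_2]}+H\sqrt{\mathbb E^*[F_1]+\mathbb E^*[F_3]+1/K}+H\,\mathbb P^*(x_{1:H}\notin\mathcal G).$$

**Lemma 4.2 (Guarantees of exploration).** *With probability at least $1-\eta/2$, Algorithm 1 finds a model $\hat\theta$ for which conditions 1–3 hold on $\mathcal G=\mathcal G_3$, with*
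$$\mathbb E^*[F_1]\lessapprox\frac{SA}K,\quad\mathbb E^*[F_2]\lessapprox\frac{S^2A^2}K,\quad\mathbb E^*[F_3]\lessapprox\frac{S^{3/2}A}K,\quad\mathbb P^*(x_{1:H}\notin\mathcal G_3)\lessapprox\frac{H^2S^2A^2}K.$$

**Lemma 4.3 (Unknown transitions).** *With probability at least $1-\eta/4$, every policy $\pi$ satisfies*
$$V^*_{T,\theta}-V^\pi_{T,\theta}\lessapprox V^*_{\hat T,\theta}-V^\pi_{\hat T,\theta}+H\sqrt{SA/K}+H^3S^2A/K.$$

Theorem 3.1 follows by substituting Lemma 4.2 into Lemma 4.1 and applying Lemma 4.3 to $\hat\pi$. Lemma 4.1 is proved in Appendix A, and the other two in Appendix B.

### 4.1 Key Ideas for Lemma 4.1

Bounding the value error by $H$ times a total variation distance would put $H^2$ in front of $S^2A^2$. We use the optimality of $\hat\pi$ instead. The optimal value is Lipschitz in the belief, with constant at most the largest expected remaining sum of $|\hat q(x_t)|$. When this sum is below $R$, condition 2 is accurate enough. Otherwise condition 3 applies.

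Correlations may fail to identify $q$ even up to sign, so we do not compare parameters when we compare beliefs. We show that the difference between the two likelihoods obeys a linear recursion driven only by $d$ and $D$. Up to time $\tau$ we have $\sum_t\lambda(x_t)^2\lesssim\iota$. We can therefore cut the episode into $O(\iota)$ blocks on which likelihood ratios have bounded second moments. Within a block, errors add in squares, and no power of $H$ is lost.

## 5 Discussions and Future Work

We have determined the minimax sample complexity of the model of [1] for small $\epsilon$, up to logarithmic factors. Three questions remain open.

**Larger $\epsilon$.** We have not optimized the term $H^3S^2A^2/\epsilon$, and we do not know the minimax rate at coarse accuracy.

**Unequal weights and more contexts.** Our proof uses the symmetry of two equally likely contexts. With unequal weights, third moments carry additional information, and the recursion in Appendix A.3 would need another term.

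**Running time.** We do not know whether a polynomial-time algorithm can attain the same rate.

## Appendix A: Proof of Lemma 4.1

### A.1 Notation

Throughout this appendix the kernel is $\hat T$. Fix a deterministic policy $\pi$, and let $\mathbb E$ denote expectation under $\pi$ with reward model $\theta$. Let $\mathcal F_t$ be generated by $x_1,r_1,\dots,r_{t-1},x_t$. Put $\beta_t=\mathbb E[Z\mid\mathcal F_t]$. Let $\hat\beta_t$ be the posterior mean of $Z$ under $\hat\theta$ after the first $(t-1)\wedge\tau$ rewards.

*Weights* are adapted variables $\omega_t\ge0$ with $\sum_t\omega_t\le1$. For an adapted process $X\ge0$, under any probability measure,
$$E\sum_t\omega_tX_t\le\sup_{\text{stopping times }\mathsf t\le H}E X_{\mathsf t}.\tag{5}$$
To see this, stop when the partial sum of the weights first exceeds $u$, and integrate over $u\in[0,1]$.

Let $\varsigma$ be the length of the longest prefix of the episode in $\mathcal G$. Step $t$ is *active* if $t\le\tau\wedge\varsigma$. This event is determined by $x_{1:t}$. Let $d_t,\rho_t,\hat\rho_t,\lambda_t$ be the values of (4) at $x_t$ if $t$ is active, and zero otherwise. Put
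$$\mathrm{err}_t=\frac1K+\sum_{u\le t}d_u^2+\sum_{u\ne u'\le t}(\rho_u\rho_{u'}-\hat\rho_u\hat\rho_{u'})^2.$$
Condition 1 gives $\mathrm{err}_t\le3$.

We use the elementary bounds of Appendix D. Lemma D.1 gives $\sum_t\hat\rho_t^2\le2(\Lambda+1)$. Condition 1 and Lemma D.2 give $\|\rho\|_{\mathbf x}\le4\vee(\|\hat\rho\|_{\mathbf x}+\frac12)$ on $\mathcal G$. Hence
$$\sum_t\lambda_t^2\lesssim\iota.\tag{6}$$

Suppose that $\tau\le\varsigma$. Lemma D.1(b) gives $\|\hat\rho\|_{x_{1:\tau}}\ge\sqrt\Lambda-3\ge4$. Apply Lemma D.2 to each $\mathbf x=x_{1:t}$ with $\tau\le t\le\varsigma$. It yields a sign $\sigma$ with
$$\|\rho-\sigma\hat\rho\|_{\mathbf x}^2\le\frac{4\mathcal D(\mathbf x)}{\|\rho\|_{\mathbf x}^2+\|\hat\rho\|_{\mathbf x}^2}\le\frac14.\tag{7}$$
Only one sign can satisfy $\|\rho-\sigma\hat\rho\|_{x_{1:\tau}}\le\frac12$. So $\sigma$ is the same for all these $t$, and it is determined by $x_{1:\tau}$. Also $\|\rho\|_{x_{1:\tau}}\ge\sqrt\Lambda-4$.

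### A.2 Perturbations of Likelihood Ratios

Let $\mathbb P_0$ be the law of an episode under $\pi$ when each $r_t$ is a fresh $\mathrm{Ber}(\bar p(x_t))$ variable. Under this law, $\xi_t=(r_t-\bar p(x_t))/\sqrt{\bar v(x_t)}$ has conditional mean $0$ and variance $1$.

A *tilt* is an adapted process $\alpha$ with $\bar p(x_t)+\alpha_t\sqrt{\bar v(x_t)}\in(0,1)$. Put
$$G^\alpha_{i:t}=\prod_{i\le u<t}(1+\alpha_u\xi_u).$$
Then $G^\alpha_{1:t}$ is the density on $\mathcal F_t$ of a law $\mathbb P_\alpha$ under which $r_t$ has conditional mean $\bar p(x_t)+\alpha_t\sqrt{\bar v(x_t)}$. The transitions are unchanged, so $\mathbb E_\alpha F\le\mathbb E^*[F]$ for every function $F$ of the path.

Call a process *elementary* if it equals $G^\alpha_{1:t}X_t$, where $\alpha$ is a tilt, $X\ge0$ is adapted, and:

- There is a stopping time $\mathsf s$ such that $X_t=0$ for $t<\mathsf s$ and $\alpha_t=0$ for $t\ge\mathsf s$.
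- $\mathbb E_\alpha X_{\mathsf t}^2\le1$ for every stopping time $\mathsf t\le H$.

A nonnegative process is *$B$-tame* if it is at most a finite sum $\sum_ic_iY^i$ of elementary processes, with constants $c_i\ge0$ and $\sum_ic_i\le B$.

Let $Y$ be $B$-tame, let $\omega$ be weights, and let $g_t\ge0$ be a function of $x_{1:t}$. For each elementary term, change measure to its $\mathbb P_\alpha$ and use Cauchy–Schwarz and (5). This gives
$$\mathbb E_0\sum_t\sqrt{\omega_t}\,Y_tg_t\le B\Big(\mathbb E^*\Big[\sum_tg_t^2\Big]\Big)^{1/2}.\tag{8}$$

**Lemma A.1.** *Let $\alpha$ be a tilt with $|\alpha_t|\le2\lambda_t$.*

*(a) The process $G^\alpha_{1:t}$ is $C\iota$-tame.*

*(b) Let $I/K=\Sigma_1\preceq\dots\preceq\Sigma_{H+1}\preceq C\iota I$ be matrices of dimension at most two, with $\Sigma_{t+1}$ measurable with respect to $\mathcal F_t$. Let $Y$ be $B$-tame, and let $f_t$ be adapted vectors with $f_tf_t^\top\preceq Y_t^2(\Sigma_{t+1}-\Sigma_t)$. Define*
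$$y_1=0,\qquad y_{t+1}=(1+\alpha_t\xi_t)y_t+\xi_tf_t.$$
*Then $\|y_t\|_{\Sigma_t^{-1}}$ is $C\iota^3B$-tame.*

*Proof.* Let $t_j$ be the first $t\le H$ with $\sum_{u<t}\lambda_u^2\ge j$, or $H+1$ if there is none. Block $j\ge0$ is the interval $[t_j,t_{j+1})$. By (6), only the first $O(\iota)$ blocks can be nonempty. Since $\lambda_t^2\le2$, the sum of $\lambda_t^2$ over a block is at most $3$.

Consider a law whose tilt vanishes from time $t_k$ on. Under it, $(G^\alpha_{t_k:t})^2\prod_{t_k\le u<t}(1+4\lambda_u^2)^{-1}$ is a supermartingale from that time. So every stopping time $\mathsf t\le H$ satisfies
$$E\big[\mathbf 1\{\mathsf t\in\text{block }k\}(G^\alpha_{t_k:\mathsf t})^2\ \big|\ \mathcal F_{t_k}\big]\le e^{12}.\tag{9}$$
On block $k$ we have $G^\alpha_{1:t}=G^\alpha_{1:t_k}G^\alpha_{t_k:t}$. By (9), its restriction to that block is $e^6$ times an elementary process. This proves (a).

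For (b), split $f_t$ in proportion to the terms $c_iY^i_t$, and then by blocks. The recursion is linear in $f$. It therefore suffices to prove $C\iota^{3/2}$-tameness when $Y_t=G^{\alpha^0}_{1:t}X_t$ is elementary, with stopping time $\mathsf s$, and $f$ vanishes outside one block $j$.

In that case $y_t=0$ for $t\le\mathsf s$, and $G^{\alpha^0}_{1:t}$ is constant for $t\ge\mathsf s$. So $z_t=y_t/G^{\alpha^0}_{1:t}$ obeys the same recursion with source $f'_t=f_t/G^{\alpha^0}_{1:t}$. Put
$$\vartheta_t=\mathrm{tr}\big(\Sigma_{t+1}^{-1}(\Sigma_{t+1}-\Sigma_t)\big)\le\log\det\Sigma_{t+1}-\log\det\Sigma_t.$$
Then $\sum_t\vartheta_t\lesssim\iota$. For $t\ge\mathsf s$, the variable $\xi_t$ has conditional mean $0$ and variance $1$ under $\mathbb P_{\alpha^0}$. Therefore
$$\begin{aligned}\mathbb E_{\alpha^0}\big[\|z_{t+1}\|^2_{\Sigma_{t+1}^{-1}}\mid\mathcal F_t\big]&=\|z_t\|^2_{\Sigma_{t+1}^{-1}}+\|\alpha_tz_t+f'_t\|^2_{\Sigma_{t+1}^{-1}}\\&\le(1+8\lambda_t^2)\|z_t\|^2_{\Sigma_t^{-1}}+2\vartheta_tX_t^2.\end{aligned}$$
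For $t<\mathsf s$ all these terms vanish.

Let $\bar X_t$ be the process $\|z_t\|_{\Sigma_t^{-1}}$ stopped at $t_{j+1}$. It is zero up to time $t_j$. Discount its square by $\prod(1+8\lambda_u^2)$ over block $j$, and apply optional stopping and (5). For every stopping time $\mathsf t\le H$ we get
$$\mathbb E_{\alpha^0}\bar X_{\mathsf t}^2\le2e^{24}\,\mathbb E_{\alpha^0}\sum_t\vartheta_tX_t^2\lesssim\iota.$$
On block $j$, the process $\|y_t\|_{\Sigma_t^{-1}}$ equals $G^{\alpha^0}_{1:t}\bar X_t$, which is $C\sqrt\iota$ times an elementary process.

Now take a block $k>j$. Let $\alpha^1$ equal $\alpha^0$ before $t_{j+1}$, equal $\alpha$ on $[t_{j+1},t_k)$, and vanish afterwards. There is no source after block $j$, so on block $k$
$$\|y_t\|_{\Sigma_t^{-1}}\le G^{\alpha^1}_{1:t}\cdot\bar X_tG^\alpha_{t_k:t}.$$
The laws $\mathbb P_{\alpha^1}$ and $\mathbb P_{\alpha^0}$ agree up to time $t_{j+1}$, after which $\bar X$ is constant. By (9), the right side restricted to block $k$ is again $C\sqrt\iota$ times an elementary process. Summing over $k$ finishes the proof. ∎

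### A.3 Errors in Beliefs

**Lemma A.2.** *Let $\psi_t=(\psi_t^1,\psi_t^2)$ be a function of $x_{1:t}$ that vanishes unless all steps before $t$ are active. Put*
$$g_t^2=\sum_{u<t}(\psi_t^1\rho_u-\psi_t^2\hat\rho_u)^2+|\psi_t|^2\,\mathrm{err}_{t-1}.$$
*Then all weights $\omega$ satisfy*
$$\mathbb E\sum_t\sqrt{\omega_t}\,|\psi_t^1\beta_t-\psi_t^2\hat\beta_t|\lessapprox\Big(\mathbb E^*\Big[\sum_tg_t^2\Big]\Big)^{1/2}.$$

*Proof.* In this proof, "tame" means $B$-tame with $B\lessapprox1$. Define $P_t,N_t,\hat P_t,\hat N_t$ by
$$P_t+zN_t=G^{d+z\rho}_{1:t},\qquad\hat P_t+z\hat N_t=G^{-d+z\hat\rho}_{1:t},\qquad z=\pm1.$$
When all steps before $t$ are active, $P_t$ is the density of the true law on $\mathcal F_t$, and $N_t=P_t\beta_t$ and $\hat N_t=\hat P_t\hat\beta_t$. In all cases $|N_t|\le P_t$, the process $P$ is tame by Lemma A.1(a), and
$$P_{t+1}-P_t=\xi_t(d_tP_t+\rho_tN_t),\qquad N_{t+1}-N_t=\xi_t(d_tN_t+\rho_tP_t).$$

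Introduce the hybrid process $\tilde N_t=\sum_{u<t}\xi_u\hat\rho_uP_u$, and let $M_t=(N_t,-\tilde N_t)$. With $\phi_t=(\rho_t,-\hat\rho_t)$,
$$M_{t+1}-M_t=\xi_t\big(P_t\phi_t+(d_tN_t,0)\big).$$
Set $\Sigma_t=I/K+\sum_{u<t}(\phi_u\phi_u^\top+d_u^2I)$. Lemma A.1(b) applies with $\alpha=0$ and $Y=\sqrt2P$. It shows that $\mu_t=\|M_t\|_{\Sigma_t^{-1}}$ is tame.

Next let $y^z_t=(P_t-\hat P_t)+z(\tilde N_t-\hat N_t)$. The increment of $y^z$ is
$$\xi_t\Big[d_tP_t+\rho_tN_t+z\hat\rho_tP_t-(-d_t+z\hat\rho_t)(\hat P_t+z\hat N_t)\Big].$$
Substituting $\hat P_t+z\hat N_t=P_t+z\tilde N_t-y_t^z$ gives the exact recursion
$$y^z_{t+1}=\big(1+(-d_t+z\hat\rho_t)\xi_t\big)y^z_t+\xi_tf^z_t,\qquad f^z_t=2d_tP_t+\big\langle(\rho_t,\hat\rho_t-zd_t),M_t\big\rangle.$$
By Cauchy–Schwarz, $(f_t^z)^2\lesssim(P_t+\mu_t)^2c_t$. Here, using (6),
$$c_t:=d_t^2+\|(\rho_t,\hat\rho_t-zd_t)\|^2_{\Sigma_t}\lesssim\sum_{u<t}(\rho_t\rho_u-\hat\rho_t\hat\rho_u)^2+\lambda_t^2\,\mathrm{err}_{t-1}+\iota d_t^2.$$
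Hence $1/K+\sum_{u<t}c_u\lesssim\iota\,\mathrm{err}_{t-1}$. Apply Lemma A.1(b) in dimension one, with $1/K+\sum_{u<t}c_u$ in place of $\Sigma_t$. It shows that $|y_t^z|/\sqrt{\mathrm{err}_{t-1}}$ is tame.

Finally, whenever $\psi_t\ne0$,
$$P_t(\psi^1_t\beta_t-\psi^2_t\hat\beta_t)=\langle\psi_t,M_t\rangle+\psi_t^2\big[(\tilde N_t-\hat N_t)-\hat\beta_t(P_t-\hat P_t)\big].$$
Since $\|\psi_t\|_{\Sigma_t}\le g_t$, the absolute value is at most
$$g_t\Big(\mu_t+\frac{|y_t^+|+|y_t^-|}{\sqrt{\mathrm{err}_{t-1}}}\Big).$$
The factor in parentheses is tame, so (8) completes the proof. ∎

### A.4 Main Proof

Write $\mathbb E^*_t[F]$ for the largest conditional expectation of $F$ given $x_{1:t}$. It is a supermartingale under every policy. By (5), for $F\ge0$, any policy and any weights,
$$E\sum_t\omega_t\,\mathbb E_t^*[F]\le\mathbb E^*[F].\tag{10}$$
Put
$$\ell=\sum_{t\le\varsigma}|\hat q(x_t)|,\qquad W_t=\mathbb E_t^*[\sqrt H+\ell],\qquad\zeta_t=\mathbb E^*_t[\mathbf 1\{\varsigma<H\}],\qquad\zeta=\mathbb P^*(\varsigma<H).$$

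**Step 1: the value decomposition.** Let $J_t(\beta)$ be the optimal expected reward from steps $t+1,\dots,H$ in the planning problem, given $x_{1:t}$, when $Z$ has mean $\beta$. It is a maximum of affine functions of $\beta$, so it is convex.

At $\beta=\pm1$ a blind continuation is optimal. Its value is affine in $\beta$, with slope of absolute value at most
$$L_t=\mathbb E_t^*\Big[\sum_{u>t}|\hat q(x_u)|\Big]\le W_t+H\zeta_t.$$
So the left derivative of $J_t$ at $1$ is at most $L_t$, and the right derivative at $-1$ is at least $-L_t$. By convexity, $J_t$ is $L_t$-Lipschitz.

Let $\nabla_t$ be the value of $J_t(\hat\beta_{t+1})$ when $r_t=1$ minus its value when $r_t=0$. Let
$$e_t=p(x_t)+q(x_t)\beta_t-\hat p(x_t)-\hat q(x_t)\hat\beta_t$$
be the error in the predicted reward. Let $\hat V_t$ and $\hat Q_t$ be the planner's state and action values at the current history. Then
$$\mathbb E[r_t+\hat V_{t+1}\mid\mathcal F_t]=\hat Q_t+e_t(1+\nabla_t).$$
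Sum this identity over $t\le\varsigma$. The rest of the episode contributes at most $H\zeta$ in absolute value. We have $\hat Q_t\le\hat V_t$ for every policy, with equality for $\hat\pi$. Comparing an optimal policy with $\hat\pi$ gives
$$V^*_{\hat T,\theta}-V^{\hat\pi}_{\hat T,\theta}\le2H\zeta+2\max_\pi\Big|\mathbb E\sum_{t\le\varsigma}e_t(1+\nabla_t)\Big|.\tag{11}$$

**Step 2: a common bound.** Define
$$\Gamma^2=\mathbb E^*\Big[\sum_tW_t^2\Big(\mathrm{err}_t-\mathrm{err}_{t-1}+\big(\lambda_t^2+\mathbf 1\{t=\tau\}\big)\mathrm{err}_t\Big)\Big].$$
The coefficients $(\mathrm{err}_t-\mathrm{err}_{t-1})/\mathrm{err}_t+\lambda_t^2+\mathbf 1\{t=\tau\}$ sum to $O(\iota)$. Also $W_t^2\,\mathrm{err}_t\le\mathbb E_t^*[(\sqrt H+\ell)^2\mathrm{err}_H]$. So (10) gives
$$\Gamma^2\lessapprox\mathbb E^*[(H+\ell^2)\,\mathrm{err}_H].$$

Condition 2 on the active prefix, with (6), gives $\mathrm{err}_H\lessapprox1/K+F_1+F_2$. We use this bound when $\ell<R$, recalling that $R^2\lessapprox H$. When $\ell\ge R$, condition 3 and the upper bound in Lemma D.2 give $\mathrm{err}_H\lessapprox1/K+F_1+F_3$. Since $\ell\le H$,
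$$\Gamma^2\lessapprox H\,\mathbb E^*[F_2]+H^2\big(\mathbb E^*[F_1]+\mathbb E^*[F_3]+1/K\big).\tag{12}$$

**Step 3: active steps.** At an active step, write $h=\hat p+\hat q\hat\beta_t$, with all functions evaluated at $x_t$. By Bayes' rule, the two possible values of $\hat\beta_{t+1}$ differ by
$$\frac{|\hat q|(1-\hat\beta_t^2)}{h(1-h)}\le\frac{2|\hat q|}{\hat v}.$$
The inequality holds because concavity gives $h(1-h)\ge(1-|\hat\beta_t|)\hat v$. By Lemma D.1(b), $\sqrt{\bar v}\,|\nabla_t|\lesssim L_t\lambda_t$. Moreover $e_t=\sqrt{\bar v}\,(2d_t+\rho_t\beta_t-\hat\rho_t\hat\beta_t)$. Thus
$$|e_t(1+\nabla_t)|\lesssim(H^{-1/2}+\lambda_t)\,W_t\big(|d_t|+|\rho_t\beta_t-\hat\rho_t\hat\beta_t|\big)+H\zeta_t\lambda_t^2.$$
By (6), $\sum_t(H^{-1/2}+\lambda_t)^2\lesssim\iota$. We sum over $t$ and take expectations.

- The terms with $d_t$ contribute $\lessapprox\Gamma$, by Cauchy–Schwarz.
- The belief terms contribute $\lessapprox\Gamma$, by Lemma A.2 with $\psi_t=W_t(\rho_t,\hat\rho_t)$.
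- The last terms contribute $\lessapprox H\zeta$, by (10).

**Step 4: the steps $\tau<t\le\varsigma$.** Here $\nabla_t=0$ and $\hat\beta_t=\hat\beta_{\tau+1}$. Inside the expectation in (11) we may replace $\beta_t$ by $Z$. With $\sigma$ from (7), the resulting term has absolute value at most
$$|p-\hat p|(x_t)+|q-\sigma\hat q|(x_t)+|\hat q(x_t)|\,|\beta_{\tau+1}-\sigma\hat\beta_{\tau+1}|+|Z-\beta_{\tau+1}|.$$
We bound the sums of these four terms over $t$. Let $\mathbf x=x_{1:\varsigma}$.

The first sum is at most $\sqrt H\|d\|_{\mathbf x}\lesssim H\sqrt{F_1}$, by condition 2 and $\lambda^2\le2$.

The second is at most $\sqrt H\|\rho-\sigma\hat\rho\|_{\mathbf x}\lesssim\sqrt{HF_2}$, by (7) and conditions 1 and 2.

For the third, condition on the history through $r_\tau$. Its expectation is at most
$$\mathbb E\big[\mathbf 1\{\tau\le\varsigma,\ \tau<H\}\,W_\tau|\beta_{\tau+1}-\sigma\hat\beta_{\tau+1}|\big].$$
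Apply Lemma A.2 with all the weight on $t=\tau+1$, taking $\psi_{\tau+1}=W_\tau(1,\sigma)$ on this event and $\psi_t=0$ otherwise. By (7), $g_{\tau+1}^2\le3W_\tau^2\,\mathrm{err}_\tau$. So this expectation is $\lessapprox\Gamma$.

For the fourth, Bayes' rule gives
$$\mathbb E\Big[\sqrt{1-\beta_{t+1}^2}\ \Big|\ \mathcal F_t\Big]=\sqrt{1-\beta_t^2}\,\Big(\sqrt{p^2-q^2}+\sqrt{(1-p)^2-q^2}\Big)(x_t).$$
The last factor is at most $1-q^2/(2v)\le e^{-\rho_t^2/4}$. Also $\mathbb E[|Z-\beta_t|\mid\mathcal F_t]=1-\beta_t^2$. Optional stopping now yields
$$\mathbb E\big[\mathbf 1\{\tau\le\varsigma,\ \tau<H\}|Z-\beta_{\tau+1}|\big]\le e^{-(\sqrt\Lambda-4)^2/4}\le1/K.$$
So the fourth sum has expectation at most $H/K$.

Substituting Steps 3 and 4 into (11), and using (12) and Jensen's inequality, proves Lemma 4.1. ∎

## Appendix B: Deferred Analysis in Section 3

Each concentration statement below includes its union bound and fails with probability at most $\eta/100$. There are fewer than twenty such statements, and we work on their intersection. We analyze each phase conditionally on the earlier ones.

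Within a call to Algorithm 2, the paths do not depend on that call's contexts or rewards. We may therefore condition on all its paths. The contexts then remain independent and uniform, and the rewards are independent given the contexts.

We use the standard multiplicative martingale bound: for adapted $X_k\in[0,B]$, with high probability,
$$\sum_{k\le K}E[X_k\mid\text{past}]\le2\sum_{k\le K}X_k+CB\iota.\tag{13}$$

### B.1 Transitions and the Proof of Lemma 4.3

Bernstein's inequality gives, throughout Phase 1,
$$|n(x,s')-n(x)T(s'\mid x)|\lesssim\sqrt{n(x)T(s'\mid x)\,\iota}+\iota.$$
For large $C_0$ this has two consequences.

- On known transitions, $\hat T/T\in[e^{-1/H},e^{1/H}]$. Hence, under any policy, a history whose path lies in $\mathcal G_1$ has the same probability under $T$ and $\hat T$ up to a factor $e$. We call this *equivalence*.
- Under either kernel, the unknown successors of $x$ have total probability at most $2b(x)$. Hence the probability of leaving $\mathcal G_1$ is at most twice the expectation of $\Phi$.

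Suppose that episode $k$ adds $j_k\ge1$ to the count of $x$, raising it to $n_{k+1}$. Since $j_k\le H\le Sn_0$, these visits contribute at most $2Sn_0j_k/n_{k+1}$ to $\Phi$. The realized values of $\Phi$ therefore sum to $O(S^2An_0\iota)$. By (13), equivalence and the choice of the selected episode,
$$\varphi:=\mathbb E^*[\Phi]\lessapprox H^2S^2A/K.\tag{14}$$
In particular, every policy leaves $\mathcal G_1$ with probability $O(\varphi)$ under either kernel.

Let $V_t^*(s,\beta)$ be the optimal value function of the true instance. It is $H$-Lipschitz in $\beta$. Let $\mathrm{gap}_t\ge0$ be its Bellman gap at the chosen action. The posterior mean $\beta_t$ is the same function of the history under both kernels. For $0\le t<H$, put
$$\delta_t=\sum_{s'}(\hat T-T)(s'\mid x_t)\,V^*_{t+1}(s',\beta_{t+1}),\qquad\mathbb V_t=\mathrm{Var}_{s'\sim T(\cdot\mid x_t)}V^*_{t+1}(s',\beta_{t+1}).$$
Apply Bernstein's inequality for every $x$, $t$ and sample size, and for all $\beta$ in a grid of mesh $1/(KH)$. Use $|\delta_t|\le H$ when $n(x_t)<Sn_0$. Since $n_0\ge H^2\iota$, we obtain
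$$|\delta_t|\lesssim\sqrt{\frac{\mathbb V_t\,b(x_t)}{SH^2}}+Hb(x_t).$$

Under $T$ and any policy, $X_t=\sum_{u<t}r_u+V_t^*(s_t,\beta_t)$ is a supermartingale in $[0,H]$, starting from $X_0=V^*_{T,\theta}$. Writing $E_t$ for conditional expectation at time $t$,
$$E_t\mathbb V_t\le\mathrm{Var}_t(X_{t+1})\le E_tX_{t+1}^2-X_t^2+2H(X_t-E_tX_{t+1}).$$
So $E\sum_t\mathbb V_t\le3H^2$.

Let $\varsigma$ be the length of the longest prefix in $\mathcal G_1$, and set $\delta_H=0$. Equivalence and Cauchy–Schwarz give, for every policy,
$$E_{\hat T}\sum_{0\le t\le\varsigma}|\delta_t|\lesssim\varepsilon_T:=\sqrt{\varphi/S}+H\varphi.$$
Telescoping $V^*$ up to time $\varsigma$ under each kernel gives
$$V^*_{T,\theta}-V^\pi_{\hat T,\theta}=E^\pi_{\hat T}\sum_{t\le\varsigma}\mathrm{gap}_t\pm O(\varepsilon_T),\qquad V^*_{T,\theta}-V^\pi_{T,\theta}\le E^\pi_T\sum_{t\le\varsigma}\mathrm{gap}_t+O(H\varphi).$$
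The policy that is greedy for $V^*$ has no gaps, so $V^*_{\hat T,\theta}\ge V^*_{T,\theta}-O(\varepsilon_T)$. For any $\pi$, the first relation then bounds the expected sum of gaps under $\hat T$ by $V^*_{\hat T,\theta}-V^\pi_{\hat T,\theta}+O(\varepsilon_T)$. Equivalence transfers this bound to $T$ at the price of a factor $e$. The second relation and (14) now prove Lemma 4.3. ∎

### B.2 Guarantees for Algorithm 2

**Lemma B.1.** *The final costs satisfy $\mathbb E^*[U_i]\lessapprox SA/K$ for $i=1,3,4$, and $\mathbb E^*[U_2]\lessapprox S^2A^2/K$. Moreover, $\mathbb P^*(x_{1:H}\notin\mathcal G_3)\lessapprox H^2S^2A^2/K$.*

*Proof.* Each cost is pointwise nonincreasing from one episode to the next. It is also a sum of nonnegative increments over prefixes in $\mathcal G_1$, so equivalence applies to its expectation. If its realized values sum to at most $B$, then (13) gives $K\,\mathbb E^*[U]\lesssim B+\iota$.

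Each test contributes at most $1+\log K$ to the realized sum of $U_1$ or $U_2$. There are $O(SA\iota)$ single tests and $O(S^2A^2\iota^2)$ double tests. For $U_3$, the inequality $1\wedge\frac j{1+m}\le\frac{2j}{m+j}$ shows that each $x$ contributes $O(\iota)$.

For $U_4$, the graph has at most $2SA$ vertices. So at most $2SA$ episodes merge clusters, and each of them contributes at most $1$. From the other episodes, collect the edges that join different clusters when they are added. Call this graph $G'$.

The graph $G'$ has no tight set with two or more vertices. Otherwise, the last episode that gave this set an edge of $G'$ would have merged clusters. We can therefore split $G'$ down to singletons along cuts of weight less than $k_0$. Its total weight is at most $2SAk_0$, which proves the bound for $U_4$.

Now consider the first prefix of an episode that lies outside $\mathcal G_3$. There are three cases.

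- It lies outside $\mathcal G_1$. This has probability $O(\varphi)$.
- It lies in $\mathcal G_1\setminus\mathcal G_2$. Then either $U_1\ge1/n_0$, or some choice of its last action makes $U_2\ge1/n_0$. A modified policy can make that choice, and membership in $\mathcal G_1$ does not depend on the last action. So this case has probability at most $n_0(\mathbb E^*[U_1]+\mathbb E^*[U_2])$.
- It lies in $\mathcal G_2\setminus\mathcal G_3$. Then $U_3\ge1/(Sn_0)$, so the probability is at most $Sn_0\,\mathbb E^*[U_3]$.

Adding the three bounds finishes the proof. ∎

### B.3 Correlations

For $n$ samples from $Q$, apply Markov's inequality to the square root of the likelihood ratio. It shows that $Q'$ has at least the likelihood of $Q$ with probability at most $e^{-n\mathsf h^2(Q,Q')/2}$. Each test has at most $n_{\rm g}^4$ candidate laws, so a union bound gives $\theta\in\mathcal C_2$. By the triangle inequality, any two members of $\mathcal C_2$ have test laws at squared distance
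$$\mathsf h_c^2\le C_1\iota/(1+n_c),$$
where $C_1\ge2$ is an absolute constant.

**Lemma B.2.** *Apply the notation (4) to any two members of $\mathcal C_2$. On every path in $\mathcal G_2$, for all $u<t$ and all actions $a$,*
$$|d(x_t)|\le\frac1{100H},\qquad|D(x_u,(s_t,a))|\le\frac1{100H}.\tag{15}$$
*Conditions 1 and 2 of Lemma 4.1 hold on $\mathcal G_2$ with $F_1=C\iota U_1$ and $F_2=C\iota U_2$.*

*Proof.* Consider a test $c$ with $\mathsf h_c^2\le1/2$. Let $\bar\xi_x$ be the average of $(r-\bar p(x))/\sqrt{\bar v(x)}$ over its $i$ rewards at $x$. Given $Z$, this average has mean $d(x)+Z\rho(x)$ in the first model and $-d(x)+Z\hat\rho(x)$ in the second. Its conditional variance is at most $4/i$. For a single test, Lemma D.3 gives
$$i\,d(x)^2\lesssim\mathsf h_c^2\,(1+i\lambda(x)^2).\tag{16}$$

For a double test use the statistic $\bar\xi_x\bar\xi_y$, where the two factors use disjoint rewards even if $x=y$. Because $Z^2=1$, its means in the two models differ by exactly $D(x,y)$. In either model its variance is at most a constant times
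$$\frac1{ij}+\frac{\lambda(x)^2}j+\frac{\lambda(y)^2}i+d(x)^2\lambda(y)^2+d(y)^2\lambda(x)^2.$$
If $i\,d(x)^2\le1$ and $j\,d(y)^2\le1$, Lemma D.3 therefore gives
$$ij\,D(x,y)^2\lesssim\mathsf h_c^2\,\big(1+i\lambda(x)^2+j\lambda(y)^2\big).\tag{17}$$
The proviso always holds for $i=j=1$. So (1), (16) and (17) imply (15) when $C_0$ is large. Condition 1 follows. So does the proviso for every test covered by a path in $\mathcal G_2$.

For condition 2, take $k\in\{1,2\}$. If $C_1\iota U_k(\mathbf x)\ge1/2$, the inequality involving $F_k$ follows from condition 1. Otherwise the cap in $U_k$ is inactive, and each covered test of that kind has $\mathsf h_c^2\le1/2$.

For each $x$ on the path, apply (16) with $i$ within a factor two of its number of visits. For distinct $x,y$, apply (17) with these same sizes. For $x=y$ visited at least twice, take $i=j$ between a quarter and a half of the number of visits. Summing these inequalities gives condition 2. ∎

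### B.4 Labels

**Lemma B.3.** *(a) There are signs $(\sigma_s)_{s\in\mathcal S}$, fixed before Phase 3, such that with high probability every labelled episode of class $s$ in Phases 3 and 4 has $Y=\sigma_sZ$.*

*(b) If $\hat\theta\in\mathcal C_2$, $\mathbf x\in\mathcal G_2$ and $\sum_t|\hat q(x_t)|\ge R$, then $\mathbf x$ is labelled.*

*Proof.* (a) For strong $x$, put $g(x)=q(x)/\tilde q(x)$. Apply (15) to $\theta$ and $\tilde\theta$. On a path in $\mathcal G_2$, if $u<t$ and both $x_u$ and $(s_t,a)$ are strong, then
$$|g(x_u)\,g(s_t,a)-1|\le0.01.\tag{18}$$
So $g$ has one sign on all the strong steps of a labelled path. There are at least three such steps. The identity $g_1^2=(g_1g_2)(g_1g_3)/(g_2g_3)$ then gives $|g|\ge1/2$ on each of them.

Take two labelled paths of class $s$, with second strong pairs $(s,a)$ and $(s,a')$. Let $y$ be the first strong pair of the first path. Since (18) covers every action at $s$, both $g(s,a)$ and $g(s,a')$ have the sign of $g(y)$. Thus the sign depends only on the class, and we call it $\sigma_s$.

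Given the path and $Z$, multiply the sum defining $Y$ by $\sigma_sZ$. By (15), the result has mean at least $R_0/2-1$. Hoeffding's inequality bounds the probability of a wrong label by $\exp(-2(R_0/2-1)^2/H)$. A union bound over the $2K$ episodes proves (a).

(b) Apply (15) to $\hat\theta$ and $\tilde\theta$, and use $\hat q^2\le1/4$. We get
$$\Big(\sum_t|\tilde q(x_t)|\Big)^2\ge\sum_{u\ne t}|\hat q(x_u)\hat q(x_t)|-\frac H{100}\ge R^2-H.$$
So $\sum_t|\tilde q(x_t)|\ge R-\sqrt H$. The steps that are not strong contribute at most $\sqrt H$, which leaves at least $R_0$. ∎

In the next two subsections we analyze the estimators computed from the ideal labels $\sigma_sZ$. By Lemma B.3, they coincide with the actual estimators with high probability. Given the paths and the ideal labels, the rewards are independent. A reward at $x$, with class $s$ and label $Y$, has mean $p(x)+\sigma_sYq(x)$.

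### B.5 Magnitudes

**Lemma B.4.** *With high probability, $\theta\in\mathcal C_3$.*

*Proof.* Fix a frequent $x$, and let $m_s$ count its visits in class $s$. The labels are independent fair signs, and each episode has at most $H$ visits. By Hoeffding's inequality, the numbers of visits with the two labels differ by $O(\sqrt{Hm_s\iota})$ in class $s$. These differences sum to $O(\sqrt{HSm(x)\iota})\le m(x)/2$.

There are therefore at least $m(x)/4$ couples. Each group has size $n\gtrsim m(x)/\iota$, and $n\ge2S$.

The half-sum of a couple has mean $p$. Its half-difference $X_i$ has mean $\sigma_sq$. Both have variance at most $v$. The signs $\sigma_s$ cancel in (2), so $E\Psi=q^2$. Expanding each $X_i$ around its mean gives
$$\mathrm{Var}\Big(\frac1{|I_s|}\sum_{i\ne j\in I_s}X_iX_j\Big)\le4(|I_s|-1)q^2v+2v^2.$$
The denominator in (2) is at least $n-S\ge n/2$. Hence
$$\mathrm{Var}\,\Psi\le8q^2v/n+8Sv^2/n^2.$$

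For nonnegative numbers, $|y^2-z^2|\le az+b$ implies $|y-z|\le a+\sqrt b$. So Chebyshev's inequality shows that, with probability at least $3/4$,
$$\big|\sqrt{\Psi_+}-|q|\big|\lesssim\sqrt{\sqrt S\,v/n}.$$
Likewise, the group average is within $O(\sqrt{v/n})$ of $p$ with probability at least $3/4$. Taking medians over the independent groups gives (3) for all frequent $x$ at once. ∎

We record how two members $\theta',\theta''$ of $\mathcal C_3$ compare at a frequent pair. By (3),
$$|p'-p''|+\big||q'|-|q''|\big|\le\sqrt\kappa\,(\sqrt{v'}+\sqrt{v''}).\tag{19}$$
Since $|v'-v''|\le|p'-p''|$, we also have $|\sqrt{v'}-\sqrt{v''}|\le\sqrt\kappa$.

Suppose that $q'^2/v'\ge100\kappa$. Then $|q'|\le2v'$ gives $\sqrt\kappa\le\sqrt{v'}/5$. Consequently
$$\sqrt{\frac{v''}{v'}}\in[0.8,1.2],\qquad|p'-p''|+\big||q'|-|q''|\big|\le0.22|q'|,\qquad\frac{q''^2/v''}{q'^2/v'}\in[0.4,2.5].\tag{20}$$
Thus every member of $\mathcal C_3$ has $q^2/v\le2.5w$ at significant pairs, and $q^2/v\le250\kappa$ at the other frequent pairs.

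### B.6 Signs

**Lemma B.5.** *With high probability, $\chi_x\,\mathrm{sign}\,q(x)$ is constant over the pairs $x$ of each cluster. In particular, $\theta$ is an admissible choice of $\hat\theta$.*

*Proof.* Condition on the paths of Phase 4, which determine the graph, and on the ideal labels. Put $\chi_x^*=\mathrm{sign}\,q(x)$ and $\chi_s^*=\sigma_s$. The variables $\chi^*_x\chi^*_s\Xi_e$ are independent and bounded by $2$ in absolute value. By (20), each has mean at least $w(x)/2$ and variance at most $3w(x)$. Bernstein's inequality shows that their sum over a cut of weight $W$ is nonpositive with probability at most $e^{-W/30}$.

We use the following theorem of Karger and Stein [16]. In a connected weighted graph on $n$ vertices, for each integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $j$ times the minimum.

Every cut of a cluster has weight at least $k_0$. So the probability that some cut of some cluster has a nonpositive sum is at most
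$$2SA\sum_{j\ge1}(2SA)^{2(j+1)}e^{-jk_0/30}\le\eta/100.$$
Outside this event, flipping a nonempty proper subset of the signs $\chi^*$ in a cluster strictly lowers the objective. Hence $\chi=\pm\chi^*$ on each cluster with more than one vertex. ∎

### B.7 Proof of Lemma 4.2

Lemmas B.4 and B.5 show that the algorithm finds a model $\hat\theta$. Lemma B.2 gives conditions 1 and 2.

For condition 3, let $\mathbf x\in\mathcal G_3$ satisfy $\sum_t|\hat q(x_t)|\ge R$. By Lemma B.3(b), it is labelled, say with class $s$. All its pairs are therefore frequent. By Lemma B.5 and the choice of $\hat\theta$, there is one sign $\sigma$ with $\mathrm{sign}\,q(x)=\sigma\,\mathrm{sign}\,\hat q(x)$ for all $x\sim s$.

For $x\sim s$, inequality (19) gives $(\rho-\sigma\hat\rho)^2\le4\kappa$. For any other pair on the path, use
$$(\rho-\sigma\hat\rho)^2\le4(q^2/v+\hat q^2/\hat v).$$
This is at most $20w$ if the pair is significant, and at most $2000\kappa$ if it is not. Therefore
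$$\min_{\sigma}\|\rho-\sigma\hat\rho\|_{\mathbf x}^2\lesssim\sum_t\kappa(x_t)+\sum_{t:\ x_t\text{ significant},\ x_t\not\sim s}w(x_t).$$

Also $\|\hat\rho\|_{\mathbf x}^2\ge4R^2/H\ge16$. By Lemma D.2 and condition 1, the left side is at most $1/4$, so we may cap both sums at $1$. Condition 3 thus holds with $F_3=C(\sqrt S\,\iota\,U_3+U_4)$.

Restricting a cost to $\mathcal G_3$ can only lower its expectation. Lemma B.1 now supplies all four bounds. ∎

## Appendix C: Proof of the Lower Bound (Theorem 3.2)

We prove the two terms separately. Here $K$ denotes the learner's whole budget. As in [1, 3], trees turn states into additional choices of action.

Let $L=2^h$ be the largest power of two with $L\le S/5$, and put $n=LA$. Then $n\ge16$ and $n\ge SA/10$. Both constructions start at the root of a deterministic binary tree with $L$ leaves. The first action moves left and all other actions move right. We call the $n$ state-action pairs at the leaves *probes*. Each episode plays exactly one probe, at time $h+1$.

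In every instance $p\equiv1/2$, and $q=0$ except where stated. Each construction uses at most $4L$ states, and the remaining states are unreachable. The *gain* of a policy is its value minus $H/2$.

### C.1 The Term $HS^2A^2/\epsilon^2$

Every probe leads to the root of a second such tree, whose leaves are absorbing. We call the $n$ pairs at these leaves *arms*. The agent spends $H'=H-2h-1\ge H/2$ steps playing arms.

Put $\Delta=16\epsilon/H'$. For small $c$, the assumption on $\epsilon$ gives $nH'\Delta^2\le2^{-11}$. In instance $(x,y)$, the probe $x$ has $q(x)=1/4$ and the arm $y$ has $q(y)=\Delta$. The null instance, with law $P_0$, has $q\equiv0$. In an episode, let $I_x$ indicate that $x$ is played, and let $m_y$ count the plays of $y$.

**Near-optimal policies.** Consider the policy that plays $x$, then plays $y$ throughout if the reward at $x$ was $1$, and avoids $y$ otherwise. Its gain is $\Delta H'/4=4\epsilon$.

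An arbitrary policy $\pi$ has gain $\Delta\,E[Zm_y]$. By Pinsker's inequality, setting $q(y)$ to zero changes the joint law of $Z$ and the episode by at most $\sqrt{2H'}\Delta\le1/32$ in total variation. After this change the episode has the null law, and the posterior mean of $Z$ has absolute value $I_x/2$. So the gain is at most
$$16\epsilon\big(g_{xy}(\pi)/2+1/16\big),\qquad g_{xy}(\pi):=E_0^\pi[I_xm_y]/H'.$$
An $\epsilon$-optimal policy must therefore have $g_{xy}(\pi)\ge1/4$. Since $\sum_{x,y}g_{xy}(\pi)=1$, each policy is $\epsilon$-optimal in at most four instances.

**Information per episode.** In instance $(x,y)$, a reward at $y$ has conditional mean $1/2+\Delta\beta_t$ given the history. All other rewards have conditional mean $1/2$.

Let $M_t$ be the sum of $2r_u-1$ over the earlier plays of $y$ in the episode. Log-odds add, so $|\beta_t|\le I_x+3\Delta|M_t|$. Under the null law, $E_0M_t^2\le E_0m_y$. We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+u))\le4u^2$ for $|u|\le1/4$. One episode then contributes at most
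$$8\Delta^2E_0[I_xm_y]+72\Delta^4H'E_0[m_y]$$
to $\mathrm{KL}(P_0\|P_{xy})$. Summing over episodes and averaging over the $n^2$ instances gives at most
$$K\Big(\frac{8\Delta^2H'}{n^2}+\frac{72\Delta^4H'^2}n\Big)\le\frac{80K\Delta^2H'}{n^2}.$$
By Pinsker's and Jensen's inequalities, the average probability of success is at most $4/n^2+\sqrt{40K\Delta^2H'}/n$. For this to reach $3/4$, we need
$$K\gtrsim\frac{n^2}{\Delta^2H'}\gtrsim\frac{HS^2A^2}{\epsilon^2}.$$

### C.2 The Term $H^2S^{3/2}A/\epsilon^2$

Now every probe leads to one of $L$ states, called *rooms*, chosen uniformly at random. In room $j$, the first action leads to an absorbing state $u_j$. All other actions lead to a common absorbing state with $q=0$. After this choice, $H'=H-h-2\ge H/2$ steps remain. Put $\Delta=4\epsilon/H'\le1/4$.

An instance is given by a probe $x$ and signs $\sigma\in\{\pm1\}^L$. It has $q(x)=\Delta$ and $q(u_j,a)=\sigma_j/2$ for all actions $a$.

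**Near-optimal policies.** Entering $u_j$ gains $\sigma_jZH'/2$. An agent that did not play $x$ knows nothing about $Z$ when it chooses, so its expected gain is zero. An agent that played $x$ and saw reward $r$ has posterior mean $2\Delta(2r-1)$. Its best rule is to enter when $\sigma_j(2r-1)=1$, which gains $\Delta H'/2=2\epsilon$.

So an $\epsilon$-optimal policy plays $x$ with probability at least $1/2$. This probability does not depend on the instance, and a policy can meet the requirement for at most two probes.

**Reduction to testing.** Reveal $Y=\sigma_jZ$ to the learner on arrival in room $j$. This can only help, and it lets the learner simulate the rest of the episode. An episode now amounts to one sample $(j,Y,2r-1)\in[L]\times\{\pm1\}^2$, where $r$ is the reward at the probe.

For probes other than $x$, this sample is uniform. For $x$, its density relative to the uniform law is $1+2\Delta\sigma_jY(2r-1)$. In the null experiment all samples are uniform.

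Let $m=\lfloor\sqrt L/(16\Delta^2)\rfloor\ge1$. Let $Q$ be the law of the first $m$ samples of probe $x$, averaged over uniform $\sigma$, and let $Q_0$ be their null law. With independent uniform $\sigma,\sigma'$,
$$1+\chi^2(Q\|Q_0)=E\Big(1+\frac{4\Delta^2\langle\sigma,\sigma'\rangle}L\Big)^m\le\exp\Big(\frac{8m^2\Delta^4}L\Big)\le e^{1/32}.$$
Hence $Q$ and $Q_0$ are within $0.1$ in total variation.

Let $\mathcal B_x$ be the event that the learner plays $x$ in at most $m$ episodes and returns a policy that plays $x$ with probability below $1/2$. On this event the learner fails in every instance $(x,\sigma)$. The event depends on the samples of $x$ only through the first $m$.

In the null experiment, the average over $x$ of the probability of $\mathcal B_x$ is at least $1-K/(nm)-2/n$. If $K\le nm/2$, the failure probability averaged over $(x,\sigma)$ is therefore at least
$$1-\tfrac12-\tfrac18-0.1>\tfrac14.$$
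Hence $K>nm/2\gtrsim H^2S^{3/2}A/\epsilon^2$. The larger of the two lower bounds is at least half their sum, which proves Theorem 3.2. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1.** *The following hold at every state-action pair.*

*(a) Every model has $q^2\le v$ and $|q|\le2v$, and its reward variance in either context is at most $2v$. For two models, $v+\hat v\le2\bar v$ and $d^2+(\rho^2+\hat\rho^2)/2\le1$.*

*(b) $|\hat q|/\sqrt{\hat v}\le|\hat\rho|+3|d|$ and $\sqrt{\bar v}\,|\hat q|/\hat v\le|\hat\rho|+5|d|$.*

*Proof.* We have $|q|\le p\wedge(1-p)\le2v$. The other claims in (a) follow from the law of total variance. Apply it to the uniform mixtures of the two, or the four, Bernoulli laws involved.

For (b), note that $|\sqrt{\bar v}-\sqrt{\hat v}|\le|\bar p-\hat p|/\sqrt{\bar v}=|d|$. Hence
$$\frac{|\hat q|}{\sqrt{\hat v}}-|\hat\rho|\le\frac{|\hat q|\,|d|}{\sqrt{\hat v\bar v}}\le2\sqrt2\,|d|,\qquad\frac{\sqrt{\bar v}\,|\hat q|}{\hat v}\le\frac{|\hat q|}{\sqrt{\hat v}}+2|d|.\qquad∎$$

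**Lemma D.2.** *For a path $\mathbf x$, let $\gamma=\|\rho\|_{\mathbf x}^2+\|\hat\rho\|_{\mathbf x}^2$ and $\delta=\min_{\sigma=\pm1}\|\rho-\sigma\hat\rho\|_{\mathbf x}^2$. Then $\mathcal D(\mathbf x)\le2\gamma\delta$. If $\gamma\ge16$, then also $\mathcal D(\mathbf x)\ge\gamma\delta/4$.*

*Proof.* View $f=\rho+\hat\rho$ and $g=\rho-\hat\rho$ as vectors along the path. Their entries are at most $2$ in absolute value. The smaller of $\|f\|^2$ and $\|g\|^2$ is $\delta$, and the larger lies in $[\gamma,2\gamma]$.

The matrix with entries $D(x_u,x_t)$ is $(fg^\top+gf^\top)/2$. Its squared Frobenius norm is
$$\tfrac12\big(\|f\|^2\|g\|^2+\langle f,g\rangle^2\big)\in[\gamma\delta/2,\ 2\gamma\delta].$$
The diagonal contributes $\sum_tf_t^2g_t^2\le4\delta$. Removing it gives both claims. ∎

**Lemma D.3.** *If $\mathsf h^2(P,Q)\le1/2$, then every function $f$ satisfies*
$$(E_Pf-E_Qf)^2\le4\,\mathsf h^2(P,Q)\,(\mathrm{Var}_Pf+\mathrm{Var}_Qf).$$

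*Proof.* Let $\mu=E_Pf-E_Qf$, and center $f$ at the midpoint of its two means. Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. Cauchy–Schwarz gives
$$\mu^2\le\mathsf h^2(P,Q)\,\big(2\mathrm{Var}_Pf+2\mathrm{Var}_Qf+\mu^2\big).$$
Rearranging proves the claim. ∎
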